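\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{rexample}{Running example}

\newcommand*\tto[1]{\xrightarrow{#1}}
\newcommand*\Col{\mathcal{M}}
\newcommand*\Test{\textnormal{\textsc{Test}}}
\newcommand*\Reach{\textnormal{\textsc{Reach}}}

\title{Energy Büchi Problems by Ignoring the Upper Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We give a short, self-contained proof of the theorem of Dziadek,
  Fahrenberg and Schlehuber-Caissier that energy Büchi problems for
  finite weighted automata can be decided in polynomial time. As in
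  their work, acceptance is generalized Büchi, the energy has a weak
  upper bound, and all numbers are integers written in binary. The proof
  rests on one observation: the upper bound may be ignored as long as a
  run stays among states from which a full battery is known to suffice.
  These states can be collected one at a time by a Bellman-Ford
  computation without upper bound. The same argument yields compressed
  witnesses in polynomial time and also covers Parity conditions.
\end{abstract}

\noindent\textbf{Keywords:} weighted automaton, energy problem, weak
upper bound, generalized Büchi acceptance, Parity acceptance

\section{Introduction}

In an energy problem, the weights of an automaton charge and drain a
battery, and one looks for an infinite run on which the charge is never
negative. Bouyer et al.~\cite{BFLMS} studied several such problems,
among them the one with a \emph{weak upper bound}, where the battery has
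a capacity $b$ and any surplus is lost. Dziadek, Fahrenberg and
Schlehuber-Caissier~\cite{DFS} added a generalized Büchi condition and
showed that the problem remains solvable in polynomial time.

The difficulty lies in the cycles of positive weight. Since $b$ is
written in binary, a run may have to repeat such a cycle exponentially
often. Different cycles saturate at different charges, and one may have
to be used in order to afford another. The algorithm of~\cite{DFS}
therefore alternates a variant of Bellman-Ford~\cite{Bellman,Ford} with
a procedure that locates positive cycles and computes their saturated
charges. It does so inside a three-stage search around each accepting
transition of each degeneralized strongly connected component.

The same difficulty arises for plain reachability under a weak upper
bound. Hélouët, Markey and Raha~\cite{HMR} show that this problem is
polynomial by putting runs into a normal form and computing an optimal
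cycle at each state from sets of undominated pairs of numbers. The
problem can also be expressed in the integer constraint systems of
Leroux and Sutre~\cite{LS}, whose solver extracts cycles, solves each
exactly, and counts saturated constraints. Dorfman, Kaplan, Tarjan and
Zwick~\cite{DKTZ} compute all optimal charges from one source in time
$O(mn+n^2\log n)$, for $n$ states and $m$ transitions.

In this paper we prove the theorem of~\cite{DFS} without determining
where any cycle saturates, a step common to~\cite{DFS,HMR,LS}. Suppose
that we want to reach a state $t$, and that we know a set $W$ of states
from which this is possible with a full battery. Inside $W$ we may
pretend that the battery is unbounded: \emph{the first time it
overflows, we are in a state of $W$ with a full battery, and so we can
reach $t$.} Hence every positive cycle that we can run inside $W$ is as
good as any other, and it is enough to notice that one exists. This
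lets us enlarge $W$, starting from $\{t\}$, until nothing more can be
added. The whole proof consists of three short lemmas and relies on no
outside result. Our aim is simplicity, and the reachability algorithm
is slower than that of~\cite{DKTZ}.

Several ingredients are known. Starting a cycle at its lowest point, so
that it needs no credit, is a standard device~\cite{BFLMS,BC,HMR}. So is
running Bellman-Ford while discarding negative
energies~\cite{BFLMS,CIP}. When there is no upper bound, it is known
that unlimited energy is as good as reaching the target, once the states
with no path to the target are removed~\cite{CDH,HMR}. Closest to our
iteration are the safety algorithms of Brim and Chaloupka~\cite{BC} and
of Blahoudek et al.~\cite{BBNOTT}, which repeatedly \emph{discard}
states where a full battery is not enough. What we add is the use of a
\emph{growing} set to remove the upper bound from the reachability
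problem (Lemma~\ref{le:reach}); we are not aware of an earlier
occurrence of this argument.

Section~\ref{se:wba} defines the problem and reduces it to reachability.
Section~\ref{se:alg} solves the reachability problem and completes the
proof. Sections~\ref{se:trace} and~\ref{se:parity} derive the
corresponding results for witnesses and for Parity conditions.

\begin{rexample}
  A rover with capacity $b=10$ starts with an empty battery at its base,
  state $1$. It can recharge in a valley (state $2$) or on a hill (state
  $3$), and it has to return from a work site (state $4$) infinitely
  often:
  \[
    1\tto{0}2\tto{-6}1, \qquad 2\tto{+1}2, \qquad
    1\tto{-4}3\tto{0}1, \qquad 3\tto{+1}3, \qquad
    1\tto{-10}4\tto{0}1.
  \]
  Charging in the valley brings the rover home with $4$ units. This is
  just enough to climb the hill, and charging there pays for the trip to
  work. If leaving the valley costs $7$ instead of $6$, the task is
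  impossible, although a positive cycle can still be reached.
\end{rexample}

\section{Energy Büchi Problems and Energy Reachability}
\label{se:wba}

We work in the setting of~\cite{DFS}.

\begin{definition}[WBA]
  A \emph{finite weighted Büchi automaton} $A=(\Col,S,s_0,T)$ has finite
  sets $\Col$ of colors and $S$ of states, an initial state $s_0\in S$,
  and a finite set $T\subseteq S\times 2^{\Col}\times\mathbb{Z}\times S$
  of transitions.
\end{definition}

We write $u\tto{w}v$ for a transition $(u,M,w,v)$; it has \emph{weight}
$w$ and \emph{sees} the colors in $M$. A \emph{run} is a finite or
infinite sequence $s_1\tto{w_1}s_2\tto{w_2}\dotsm$ of transitions; a
single state counts as an empty run. A \emph{cycle} at $s$ is a
non-empty finite run from $s$ to $s$, in which states may repeat. An
infinite run is \emph{accepted} if it sees each color infinitely often.

Fix a \emph{weak upper bound} $b\in\mathbb{N}$. Given a \emph{credit}
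$e\in\mathbb{N}$, the \emph{charges} of a run are
\[
  e_1=\min(b,e), \qquad e_{i+1}=\min(b,\,e_i+w_i).
\]
The run is \emph{$e$-feasible} if no charge is negative.

\begin{definition}
  An instance of the \emph{energy Büchi problem} consists of a finite
  WBA $A$ and numbers $b,c\in\mathbb{N}$, with $b$, $c$ and the weights
  in binary. The question is whether $A$ has an accepted $c$-feasible
  run from $s_0$.
\end{definition}

We may replace $c$ by $\min(b,c)$, so from now on all credits lie in
$\{0,\dots,b\}$. We may also assume that $\Col=\{1,\dots,k\}$ with
$k\ge1$: if there is no color, put a new one on every transition.

The \emph{balances} of a run with credit $e$ are the plain sums
$e+w_1+\dots+w_{i-1}$ for $i\ge 1$, in which $b$ plays no role. Two
facts follow at once by induction along the run.
\begin{enumerate}
\item[(F1)] Raising the credit does not lower any charge.
\item[(F2)] Each charge is at most the corresponding balance. The two
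  are equal as long as no balance has exceeded $b$, and at the first
  balance above $b$ the charge is $b$.
\end{enumerate}

\subsection*{Reduction to reachability}

\begin{lemma}
  \label{le:lasso}
  There is an accepted $c$-feasible run from $s_0$ iff there is a state
  $s$ with
  \begin{enumerate}
  \item a $c$-feasible run $\gamma_0$ from $s_0$ to $s$, and
  \item for each color $m$, a $0$-feasible cycle $\gamma_m$ at $s$ that
    sees $m$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Given such runs, $\gamma_0(\gamma_1\dotsm\gamma_k)^\omega$ is
  accepted, and it is $c$-feasible by (F1).

  Conversely, take an accepted $c$-feasible run from $s_0$, with states
  $s_i$ and charges $e_i$. The pairs $(s_i,e_i)$ range over a finite
  set, so beyond some position only pairs that occur infinitely often
  appear. Among these, let $(s,e)$ have the least $e$. A prefix of the
  run gives~(1). For a color $m$, choose $i<j$ beyond that position such
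  that $(s_i,e_i)=(s_j,e_j)=(s,e)$ and $m$ is seen in between. Let
  $e'_i,\dots,e'_j$ be the charges of this cycle with credit $0$. Then
  $e'_\ell\ge e_\ell-e$ for $i\le\ell\le j$, since this holds for
  $\ell=i$ and, inductively,
  \[
    e'_{\ell+1}\ \ge\ \min(b,\,e_\ell-e+w_\ell)\ \ge\
    \min(b,\,e_\ell+w_\ell)-e\ =\ e_{\ell+1}-e.
  \]
  As $e_\ell\ge e$ by the choice of $e$, the cycle is $0$-feasible.
\end{proof}

The \emph{energy reachability problem} asks, for states $s,t$ and a
credit $e$, whether there is an $e$-feasible run from $s$ to $t$.
Condition~(1) has this form, and so does condition~(2) for each color
$m$. Indeed, let $A_m$ consist of $A$, a disjoint copy of $A$ with
primed states, and an extra transition $u\tto{w}v'$ for each transition
$u\tto{w}v$ that sees $m$. Erasing the primes maps the runs from $s$ to
$s'$ in $A_m$ onto the cycles at $s$ that see $m$, and it preserves
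weights.

It therefore remains to solve energy reachability. We do so in the next
section and obtain the main theorem of~\cite{DFS}.

\begin{theorem}
  \label{th:main}
  There is a polynomial-time algorithm for the energy Büchi problem on
  finite WBAs.
\end{theorem}

\section{The Algorithm}
\label{se:alg}

Fix an automaton with $n$ states and a target state $t$. Call a pair
$(s,e)$ \emph{winning} if there is an $e$-feasible run from $s$ to $t$.
For a set $W$ of states, a \emph{$W$-run from $(s,e)$} is a finite run
from $s$ in which every transition ends in $W$ and no balance, with
credit $e$, is negative. The state $s$ itself need not lie in $W$.

\begin{algorithm}[ht]
\caption{Energy reachability with target $t$ and weak upper bound $b$}
\label{alg:reach}
\begin{algorithmic}[1]
\Function{Test}{$s,e,W$} \Comment{Bellman-Ford; does not use $b$}
  \State $E_0(s)\gets e$, and $E_0(v)\gets-\infty$ for $v\ne s$
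  \For{$i=1,\dots,n$}
    \State $E_i\gets E_{i-1}$
    \ForAll{transitions $u\tto{w}v$ with $v\in W$ and $E_{i-1}(u)+w\ge0$}
      \State $E_i(v)\gets\max(E_i(v),\,E_{i-1}(u)+w)$
    \EndFor
  \EndFor
  \State \Return ($E_n(t)\ge0$ or $E_n\ne E_{n-1}$)
\EndFunction
\Statex
\Function{Reach}{$s,e$}
  \State $W\gets\{t\}$
  \While{$\Test(u,b,W)$ succeeds for some state $u\notin W$}
    \State add one such $u$ to $W$
  \EndWhile
  \State \Return $\Test(s,e,W)$
\EndFunction
\end{algorithmic}
\end{algorithm}

\subsection*{Searching without the upper bound}

The function $\Test$ of Algorithm~\ref{alg:reach} succeeds if
Bellman-Ford reaches the target or has not yet stabilized. Its analysis
is the textbook one.

\begin{lemma}
  \label{le:test}
  Let $s$ be a state, $e$ a credit and $W$ a set of states.
  \begin{enumerate}
  \item If some $W$-run from $(s,e)$ ends in $t$, then $\Test(s,e,W)$
    succeeds.
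  \item If $\Test(s,e,W)$ succeeds, then some $W$-run from $(s,e)$ ends
    in $t$ or has a balance above~$b$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  By induction on $i$, the value $E_i(v)$ is the largest final balance
  of a $W$-run from $(s,e)$ to $v$ with at most $i$ transitions, or
  $-\infty$ if there is none. If the test fails, then $E_n(t)=-\infty$
  and $E_n=E_{n-1}$. Further rounds would change nothing, so no $W$-run
  from $(s,e)$ of any length ends in $t$. This proves~(1).

  In~(2), the case $E_n(t)\ge0$ is clear. Otherwise $E_n(v)>E_{n-1}(v)$
  for some $v$. A $W$-run attaining $E_n(v)$ then has exactly $n$
  transitions, so it can be written $\alpha\beta\gamma$ with $\beta$ a
  cycle. The total weight of $\beta$ is positive, for otherwise
  $\alpha\gamma$ would be a shorter $W$-run to $v$ with final balance at
  least $E_n(v)$. Hence $\alpha\beta^{b+1}$ is a $W$-run with final
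  balance above $b$.
\end{proof}

\subsection*{Growing the set of winning states}

\begin{lemma}
  \label{le:reach}
  $\Reach(s,e)$ succeeds iff $(s,e)$ is winning.
\end{lemma}

\begin{proof}
  Call $W$ \emph{sound} if $(v,b)$ is winning for every $v\in W$. We
  claim that if $W$ is sound and $\Test(u,d,W)$ succeeds for a credit
  $d$, then $(u,d)$ is winning. Take the $W$-run given by
  Lemma~\ref{le:test}(2). If none of its balances exceeds $b$, then it
  ends in $t$ and is $d$-feasible by (F2). Otherwise cut it at the first
  balance above $b$. As $d\le b$, the resulting prefix is non-empty, so
  it ends in some $v\in W$. By (F2) it is $d$-feasible with final charge
  $b$, and $(v,b)$ is winning. This proves the claim.

  The initial set $\{t\}$ is sound, and by the claim the loop keeps $W$
  sound. By the claim again, $(s,e)$ is winning if the final test
  succeeds.

  Conversely, let $s=s_1\to\dots\to s_\ell=t$ be $e$-feasible, and let
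  $W$ be the final set. We show by downward induction that every $s_i$
  lies in $W$. This holds for $s_\ell=t$. Suppose that
  $s_{i+1},\dots,s_\ell\in W$. The suffix starting at $s_i$ is
  $b$-feasible by (F1), so it is a $W$-run from $(s_i,b)$ by (F2). Thus
  $\Test(s_i,b,W)$ succeeds by Lemma~\ref{le:test}(1), and since the
  loop has stopped, $s_i\in W$. The whole run is therefore a $W$-run
  from $(s,e)$, and the final test succeeds.
\end{proof}

\begin{rexample}
  Let $t=4$. State $1$ enters $W$ because of the run $1\to4$, and then
  state $3$ because of $3\to1\to4$. Only now does the test from $(2,10)$
  succeed: the run $2\to1\to3$ leads to the loop at $3$, so the values
  do not stabilize. With $2\in W$, the loop at $2$ makes the final test
  from $(1,0)$ succeed. If leaving the valley costs $7$, then state $2$
  never enters $W$, its loop is never considered, and the final test
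  fails.
\end{rexample}

\subsection*{Running time}

\begin{proof}[Proof of Theorem~\ref{th:main}]
  Let $A$ have $n$ states. By Lemmas~\ref{le:lasso} and~\ref{le:reach},
  the problem is decided by $n(k+1)$ calls of $\Reach$, on automata with
  at most $2n$ states and $3|T|$ transitions. In each call, $W$ grows
  $O(n)$ times, and each search for a new state takes $O(n)$ tests. A
  test takes $O(n(n+|T|))$ operations. The total is $O(kn^4(n+|T|))$
  operations, and the finite values computed have absolute value at most
  $b+2nK$, where $K$ is the largest absolute value of a weight.
\end{proof}

\section{Extracting Traces}
\label{se:trace}

The trace problem of~\cite{DFS} asks for a witness run and is solved
there by a separate backtracking search. Here a witness can be read off
the proof of Lemma~\ref{le:reach}. As it may be exponentially long, we
describe it by \emph{segments} $\alpha\beta^j\delta$, where
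$\alpha,\beta,\delta$ are explicitly listed runs, possibly empty, and
$j$ is written in binary.

\begin{theorem}
  \label{th:trace}
  For a positive instance of the energy Büchi problem with $n$ states,
  one can compute in polynomial time an accepted $c$-feasible run
  $\gamma_0(\gamma_1\dotsm\gamma_k)^\omega$ from $s_0$, with each
  $\gamma_i$ given as a concatenation of at most $2n$ segments.
\end{theorem}

\begin{proof}
  By the reduction of Section~\ref{se:wba}, it suffices to turn a
  successful call $\Reach(s,e)$ into an $e$-feasible run from $s$ to
  $t$, using no more segments than there are states.

  Keep with each finite value $E_i(v)$ a run that attains it. A
  successful test then supplies the $W$-run of Lemma~\ref{le:test}(2),
  either as a listed run $\alpha$ or in the form $\alpha\beta^{b+1}$. We
  cut it at the first balance above $b$, if there is one. A cut within
  $\alpha$ is found by inspection. For a later cut, let $g\ge1$ be the
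  weight of $\beta$ and $h$ the largest balance during its first
  traversal. The cut falls in traversal $j+1$, where $j\ge0$ is least
  with $h+jg>b$, and one division finds $j$. In all cases we obtain a
  segment. As in the proof of Lemma~\ref{le:reach}, it is feasible for
  the credit of the test, and it ends either in $t$ or with charge $b$
  in a state that was already in $W$.

  Store with each $u\in W\setminus\{t\}$ the segment of the test that
  added it. Begin with the segment of the final test and, until the run
  ends in $t$, append the segment stored with its last state. Each
  appended segment leads to a state that entered $W$ earlier, so at most
  $|W|-1$ segments are appended.
\end{proof}

\begin{rexample}
  For the trip from $(1,0)$ to state $4$ we obtain the three segments
  \[
    (1\to2)(2\to2)^{11}, \qquad (2\to1\to3)(3\to3)^{11}, \qquad
    (3\to1\to4).
  \]
  Each loop is left as soon as the battery overflows.
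\end{rexample}

\section{Parity Acceptance}
\label{se:parity}

Now let each color $m$ have a priority $p(m)\in\mathbb{N}$. An infinite
run is \emph{Parity accepted} if it sees some color infinitely often and
the largest priority of such a color is even.

\begin{theorem}
  Given a finite WBA with priorities and $b,c\in\mathbb{N}$, one can
  decide in polynomial time whether there is a Parity accepted
  $c$-feasible run from $s_0$.
\end{theorem}

\begin{proof}
  Such a run exists iff there are a state $s$, a color $m$ of even
  priority, a $c$-feasible run $\gamma_0$ from $s_0$ to $s$, and a
  $0$-feasible cycle $\gamma$ at $s$ that sees $m$ and no color of
  higher priority. Indeed, $\gamma_0\gamma^\omega$ is then a run as
  required. For the converse, let $m$ have the largest priority among
  the colors seen infinitely often, and repeat the proof of
  Lemma~\ref{le:lasso} with $i$ beyond all occurrences of higher
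  priorities.

  For each $s$ and $m$, two calls of $\Reach$ check this condition. The
  first is on $A$. The second is on $A_m$, built after deleting the
  transitions that see a color of priority above $p(m)$.
\end{proof}

\section{Conclusion}

The polynomial bound for energy Büchi problems follows from looking at
two positions of a run. The lowest recurring charge reduces Büchi
acceptance to reachability, and the first overflow reduces reachability
to a search without upper bound. Witnesses and Parity conditions need no
further idea.

We have treated finite automata only. The corner-point reduction
of~\cite{DFS} for one-clock weighted timed automata is a separate
argument, which we have not revisited. It produces a finite WBA, to
which the algorithm above applies.

\end{document}
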